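# ON REGULARIZED FREE VARIABLES AND ALTERNATING PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Free variables put zeros on the diagonal of the scaling matrix of an interior point method for linear programming. Mészáros replaced these zeros by a number $\epsilon>0$. For a constraint matrix of full row rank whose free columns are linearly independent, he showed that the search direction at a given iterate changes by $O(\epsilon)$, and that iterative refinement in exact arithmetic removes the error for every $\epsilon>0$. We give a short proof of both statements, under the same assumptions and for any number of free variables. A refinement step acts on the primal error as a product of two orthogonal projections, and both statements can be read from the resulting formula.

KEY WORDS: Interior Point Methods, Free Variables, Iterative Refinement, Alternating Projections

## 1 INTRODUCTION

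Interior point methods for linear programming usually compute their search directions from the normal equations, which require a positive definite scaling matrix. A free variable has no barrier term, so its scaling factor is zero. The remedy of Mészáros [10] is to use $\epsilon>0$ instead, a technique that Anjos and Burer [1] later carried over to conic optimization.

Its justification is the main result of [10], stated there as Theorems 4.2 and 4.3. Suppose that the constraint matrix has full row rank and that the free columns are independent. Then, at a fixed iterate and in exact arithmetic, the regularization error is of order $\epsilon$, and iterative refinement converges to the unregularized direction for every $\epsilon>0$.

The proof in [10] starts from a rank-one update of the inverse. The denominator of the update is controlled through a block inverse, a pseudoinverse and two least-norm problems, and the refinement is then summed as a geometric series. This treats one free variable. The passage to several is only outlined.

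General theories offer two other routes. First, iterative refinement is a proximal point method [12, 13], a class of methods also used to analyze regularized interior point algorithms [4]. Here the proximal term is only semidefinite, as in [9]. Equivalently, after eliminating the nonnegative variables one obtains the iterated penalty method [5, 6]. On this route one derives an energy inequality, deduces convergence of the regularized components, and then recovers the others.

Second, the regularized matrix is a constraint preconditioner, so convergence can be obtained from the eigenvalue analysis of [8]. The iteration matrix is not symmetric, and a bound uniform in $\epsilon$ needs a further argument.

We obtain both theorems from one identity, without energy inequalities, eigenvalues, series or induction on the number of free variables. Three ingredients are known:

- Solving an augmented system performs a projection onto the null space of the constraints (see, e.g., [7]).
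- In a stationary iteration which keeps the constraint blocks exact, the primal error is multiplied at each step by a splitting matrix and then by this projection. This appears in Braess and Sarazin [3], the earlier work closest to our argument.
- Alternating orthogonal projections converge [11]. We prove the elementary case that we need.

Our observation is that for free variables the splitting matrix is itself an orthogonal projection in the same inner product. The error is then $\epsilon$ times a fixed matrix times a product of projections, applied to a fixed vector. We know of no earlier proof of the result along these lines.

Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4, which the proof does not need, derives the rate of convergence and the supplementary claims of [10] about the regularized system. Section 5 concludes the paper.

## 2 THE AUGMENTED SYSTEM WITH FREE VARIABLES

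Consider the problem of minimizing $c^Tx$ subject to $Ax=b$ and $x_i\ge 0$ for $i\notin F$, where $A\in R^{m\times n}$ and $F\subseteq\{1,\dots,n\}$. As in [10], we assume throughout that *$A$ has full row rank and the columns of $A$ indexed by $F$ are linearly independent.*

Let $P$ be the diagonal matrix with $P_{ii}=1$ for $i\in F$ and $P_{ii}=0$ otherwise. The second assumption says that

$$Pv=v \ \text{ and } \ Av=0 \quad\Longrightarrow\quad v=0. \tag{1}$$

Fix an interior point iterate. Its scaling matrix $\tilde D$ is diagonal, with $\tilde D_{ii}=0$ for $i\in F$ and $\tilde D_{ii}>0$ otherwise. For $\epsilon>0$ the regularized scaling matrix $D=\tilde D+\epsilon P$ is positive definite. Since $\tilde DP=0$,

$$D-\tilde D=\epsilon P=DP. \tag{2}$$

The original and the regularized augmented matrices are

$$\tilde M=\begin{bmatrix}-\tilde D&A^T\\ A&0\end{bmatrix},\qquad M=\begin{bmatrix}-D&A^T\\ A&0\end{bmatrix}.$$

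Both are nonsingular. Indeed, a null vector $(p,q)$ of $\tilde M$ satisfies $Ap=0$ and $p^T\tilde Dp=p^TA^Tq=0$. Hence $Pp=p$, and $p=0$ by (1). Then $A^Tq=0$ gives $q=0$. For $M$ the argument is the same, except that $p^TDp=0$ gives $p=0$ directly.

Let $h\in R^{n+m}$ be any right hand side not depending on $\epsilon$, and let

$$\tilde w=\begin{bmatrix}\tilde{\Delta x}\\ \tilde{\Delta y}\end{bmatrix}=\tilde M^{-1}h$$

be the unregularized direction. Iterative refinement is the scheme

$$w^{-1}=0,\qquad w^{k}=w^{k-1}+M^{-1}\left(h-\tilde Mw^{k-1}\right)\quad (k\ge 0). \tag{3}$$

Thus $w^0=M^{-1}h$ is the regularized direction, and $w^k$ is the result of $k$ corrections. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$.

## 3 PROJECTION PROPERTIES OF THE REGULARIZED SYSTEM

We equip $R^n$ with the inner product $\langle u,v\rangle_D=u^TDv$ and its norm $\|\cdot\|_D$. By a *projection* we mean an orthogonal projection for this inner product. By the theorem of Pythagoras, a projection strictly shortens every vector that it does not fix.

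Since $D$ is diagonal, $P$ is a projection. Let $Q$ be the projection onto the null space of $A$. Then $I-Q$ is a projection as well.

**Lemma 3.1.** *For every $\epsilon>0$ and $k\ge0$,*

$$w^k-\tilde w=\epsilon\,\tilde M^{-1}\begin{bmatrix}P(I-Q)P\,(QP)^k\,\tilde{\Delta x}\\ 0\end{bmatrix}. \tag{4}$$

*Proof.* Write $\tilde w-w^k=(p^k,q^k)$, so that $p^{-1}=\tilde{\Delta x}$. Since $h=\tilde M\tilde w$, scheme (3) says that $M(\tilde w-w^k)=(M-\tilde M)(\tilde w-w^{k-1})$. By (2), the two block rows of this equation are

$$Pp^{k-1}=p^k-D^{-1}A^Tq^k,\qquad Ap^k=0 .$$

So $p^k$ lies in the null space of $A$. The vector $D^{-1}A^Tq^k$ is orthogonal to that space, because $\langle v,D^{-1}A^Tq^k\rangle_D=(Av)^Tq^k$. Therefore

$$p^k=QP\,p^{k-1}. \tag{5}$$

Scheme (3) can also be written as $\tilde M(w^k-\tilde w)=(\tilde M-M)(w^k-w^{k-1})$. The second block of the right hand side is zero. By (2) and (5), its first block is

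$$\epsilon P(p^{k-1}-p^k)=\epsilon P(I-Q)P\,p^{k-1}=\epsilon P(I-Q)P\,(QP)^k\tilde{\Delta x}. \qquad\square$$

The next two statements are Theorems 4.2 and 4.3 of [10], for an arbitrary number of free variables.

**Theorem 3.2.** *The regularization error is $w^0-\tilde w=\epsilon\,\Delta(\epsilon)$, where for all $\epsilon>0$*

$$\|\Delta(\epsilon)\|\le C:=\|\tilde M^{-1}\|\,\|P\tilde{\Delta x}\| .$$

*The constant $C$ does not depend on $\epsilon$.*

*Proof.* Projections do not increase length, so $\|P(I-Q)P\tilde{\Delta x}\|_D\le\|P\tilde{\Delta x}\|_D$. Both vectors lie in the range of $P$, where $\|\cdot\|_D=\sqrt\epsilon\,\|\cdot\|$. The inequality therefore holds in the Euclidean norm too. Now take $k=0$ in (4). $\square$

**Theorem 3.3.** *For every $\epsilon>0$, the iterates $w^k$ of (3) converge to $\tilde w$.*

*Proof.* If $\|QPv\|_D=\|v\|_D$, then neither projection has shortened its argument. Hence $Pv=v$ and $Qv=v$, and $v=0$ by (1). As the unit sphere is compact, $\|QP\|_D<1$. Thus $(QP)^k\to0$ in (4). $\square$

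## 4 RATE OF CONVERGENCE AND OTHER REGULARIZATIONS

The speed of alternating projections is governed by the angle between the two subspaces [2]. In our case the squared cosine of this angle is the number $\rho$ defined by

$$s=\inf\{v^T\tilde Dv:\ Av=0,\ \|Pv\|=1\},\qquad \rho=\frac{\epsilon}{s+\epsilon},$$

with $s=+\infty$ and $\rho=0$ if the set is empty. The number $s$ does not depend on $\epsilon$. For one free variable it is the number $s$ of [10].

**Theorem 4.1.** *We have $s>0$, and for all $\epsilon>0$ and $k\ge 1$*

$$\|w^k-\tilde w\|\le C\,\epsilon\,\rho^k. \tag{6}$$

*If $s<\infty$, then for each $\epsilon>0$ there is a right hand side for which the error is nonzero and is multiplied by exactly $\rho$ at every correction.*

*Proof.* If $Av=0$ and $\|Pv\|=1$, then

$$\frac{\|Pv\|_D^2}{\|v\|_D^2}=\frac{\epsilon}{v^T\tilde Dv+\epsilon}.$$

Taking the supremum gives $\|PQ\|_D^2=\rho$. The adjoint of $PQ$ is $QP$, whose norm is less than one by the proof of Theorem 3.3. Hence $\rho<1$ and $s>0$.

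The matrix $PQP=(PQ)(QP)$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_D$, and its norm is $\rho$. Since $P(QP)^k=(PQP)^kP$, the bound (6) follows from (4) as in Theorem 3.2.

If $s<\infty$, choose $h$ so that $\tilde{\Delta x}$ is an eigenvector of $PQP$ for the eigenvalue $\rho>0$. Then $P\tilde{\Delta x}=\tilde{\Delta x}\neq0$, and (4) becomes

$$w^k-\tilde w=\epsilon(1-\rho)\rho^k\,\tilde M^{-1}\begin{bmatrix}P\tilde{\Delta x}\\0\end{bmatrix}. \tag{7}$$

This proves the last assertion. $\square$

The first order expansion (24) of [10] follows from the case $k=1$. Write $w^0=(\Delta x,\Delta y)$, and let $e_i$ be the $i$-th unit vector. By (3) we have $w^0-w^1=M^{-1}(\tilde M-M)w^0$, so

$$w^0-\tilde w=\epsilon\sum_{i\in F}\Delta x_i\,M^{-1}e_i+(w^1-\tilde w),\qquad \|w^1-\tilde w\|\le\frac{C\epsilon^2}{s+\epsilon}.$$

The remainder is printed as $o(\epsilon^2)$ in the report version of [10], and should be read as $O(\epsilon^2)$. Indeed, for $F=\{i\}$ we have $PQP=\rho P$, so (7) holds for every $h$. The remainder then has exact order $\epsilon^2$ whenever $s<\infty$ and $\tilde{\Delta x}_i\ne0$.

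Lemma 4.1 of [10] is also a consequence. For $F=\{i\}$ take $h=\tilde Me_i$, so that $\tilde w-w^0=-\epsilon M^{-1}e_i$. The $i$-th component of (5) with $k=0$ gives $1+\epsilon(M^{-1})_{ii}=1-\rho\in(0,1]$. The denominator estimated in [10] is thus the squared sine of the angle between the two subspaces.

The closing section of [10] proposes giving different values to different free variables, and raising small positive scaling factors. The following statement covers both.

**Theorem 4.2.** *Keep the assumptions on $A$, $F$ and $\tilde D$. Form $M$ with any positive definite $D=\tilde D+E$, where $E$ is diagonal and $0\le E_{ii}\le\epsilon$. Then the iterates of (3) converge to $\tilde w$, and*

$$\|w^0-\tilde w\|\le\epsilon\,\|\tilde M^{-1}\|\,\|\tilde{\Delta x}\|.$$

*Proof.* Define the inner product and $Q$ by this $D$, and let $T=D^{-1}E$. With $D-\tilde D=DT$ in place of (2), the proof of Lemma 3.1 gives $p^k=QTp^{k-1}$ and

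$$w^k-\tilde w=\tilde M^{-1}\begin{bmatrix}E(I-QT)(QT)^k\tilde{\Delta x}\\0\end{bmatrix}.$$

The diagonal matrix $T$ has $T_{ii}=1$ for $i\in F$ and $0\le T_{ii}<1$ otherwise. Like $P$, it fixes the vectors with $Pv=v$ and strictly shortens all others. So $\|QT\|_D<1$ as in Theorem 3.3, and the iterates converge.

For the bound, put $S=T^{1/2}$, so that $E(I-QT)=DS\,(I-SQS)\,S$. The matrix $SQS$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_D$, with norm at most one. Hence $\|I-SQS\|_D\le1$. Since $DS^2=E$, every $v$ satisfies

$$\|Sv\|_D\le\sqrt\epsilon\,\|v\|,\qquad \|DSv\|\le\sqrt\epsilon\,\|v\|_D .$$

These three inequalities give $\|E(I-QT)\|\le\epsilon$, and the case $k=0$ of the formula above gives the bound. $\square$

## 5 CONCLUDING REMARKS

The analysis rests on the identity $D-\tilde D=DP$. It makes each refinement step project the primal error first onto the coordinate space of the free variables and then onto the null space of $A$. The regularization error is of order $\epsilon$ because projections do not increase length. The refinement converges because, when the free columns are independent, the two subspaces meet only at the origin.

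Like the theorems of [10], our statements concern one interior point iteration in exact arithmetic. The constants $C$ and $s$ are independent of $\epsilon$, but they depend on the iterate.
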